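\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sov}{\mathbf{H}^1_0(\Omega)}
\newcommand{\lz}{\underline{z}}
\newcommand{\uz}{\overline{z}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Illusory Shapes via Pure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variational illusory shape (VIS) model of Jung and Shen assumes that an image contains an illusory shape, and lets a phase-field iteration retain or reject this hypothesis. We determine when the iteration raises a false alarm, and what it then sees. The input is a Poisson cloud of faint specks. In the sharp-interface limit, each speck can turn a contour by at most a small angle $\theta$. With $\rho/\theta^3$ specks per unit area, we prove that the noise can sustain convex outlines of curvature up to $c_*\sqrt{\rho}$ and no more, where $c_*\in(0.43,\,0.84)$ is universal. For uniform noise on a convex region of inradius $R$, false alarms therefore set in sharply at $c_*^2\rho R^2=1$. Below this threshold their probability decays exponentially in $1/\theta$. Above it, the output converges to the union of all disks of radius $1/(c_*\sqrt\rho)$ in the region. We also obtain the asymptotic angle and the limit shape of the roundest polygon spanned by $N$ random points.

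\medskip\noindent
{\bf Keywords} Illusory Shapes $\cdot$ Phase Transition $\cdot$ False Alarm $\cdot$ Poisson Process $\cdot$ Limit Shape
\end{abstract}

\section{Introduction}\label{sec:intro}

Human vision completes a few well-placed fragments into a whole shape, as in Kanizsa's Triangle. It also declines to do so for most fragments that are placed at random. The second ability is as necessary as the first, and under the name of the {\em Helmholtz principle} it underlies a general theory of detection in images~\cite{DMM}. A model of illusory shapes should therefore be examined on noise as well as on the classic figures.

The variational illusory shape (VIS) model of Jung and Shen~\cite{JS14}, which grew out of their contour model~\cite{JS08}, invites such an examination. Its algorithm is patterned on a statistical test. The null hypothesis is that a shape is present, and a phase-field iteration either settles on a shape or decays to zero. The error probability of this test does not appear to have been studied. We ask:
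\begin{quote}\em
If the image is pure noise, how likely is the VIS algorithm to report a shape, and which shape does it report?
\end{quote}

We answer both questions for noise made of faint specks, in the sharp-interface limit. A speck acts on contours as a weak lens, with a maximal deflection angle $\theta$ that can be computed from the model. Suppose that $N$ specks are spread uniformly over a convex region $D$ of inradius $R_D$. As $\theta\to0$, false alarms set in abruptly at
\begin{equation}\label{eqn:Nc}
N\sim\frac{|D|}{c_*^2R_D^2}\;\theta^{-3},
\end{equation}
for a universal constant $c_*$. Beyond this point, the algorithm returns the morphological opening of $D$ by a disk whose radius is set by the density. Thus in a square patch of noise, the first shape to be seen is the inscribed disk. For nonuniform noise, the answer is governed by a pointwise bound on curvature.

The closest earlier work comes from two other fields. In metallurgy, a dislocation is modeled as a line held by point obstacles up to a breaking angle, and Russell and Brown~\cite{RB} obtained such an angle from refraction. Friedel's heuristic argument~\cite{Friedel} predicts that weak obstacles of density $n$ sustain the curvature $\sqrt{n\theta^3/2}$, and the simulations of Foreman and Makin~\cite{FM} gave a slightly smaller value. Courte, Dondl and Ortiz~\cite{CDO} proved the $\sqrt n$ scaling of the critical force up to constant factors. The exponent in~\eqref{eqn:Nc} is Friedel's. A threshold and a limit shape require upper and lower bounds with the {\em same} constant, and these are proved here.

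In stochastic geometry, limit shapes are known for the convex polygon with the most vertices in a random sample~\cite{AB}, and for convex hull peeling~\cite{CS}. We borrow the parabolic rescaling used in those problems, as well as Hammersley's superadditivity method~\cite{Ham}. Our problem concerns instead the polygon whose sharpest corner is as blunt as possible. Eppstein~\cite{Epp} recently showed how to compute this polygon by greedy deletion. To our knowledge, its asymptotics on random input are new.

Sections~\ref{sec:noise} and~\ref{sec:model} describe the noise and review the VIS model. In Section~\ref{sec:polygon}, the local minima and the output of the algorithm are reduced to polygons. The constant $c_*$ is constructed in Section~\ref{sec:chains}, and the main results, Theorems~\ref{thm:round} and~\ref{thm:alarm}, are proved in Section~\ref{sec:alarm}. Explicit examples follow in Section~\ref{sec:examples}, and the limitations of the work are discussed in Section~\ref{sec:conclusion}.

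\section{Speck Representation of Noise}\label{sec:noise}

Let the visual field $\Omega\subset\mR^2$ be bounded, open and convex. The VIS model sees a configuration $Q\subset\Omega$ through the mollified indicator $\chi_{Q,\sigma}=\chi_Q*\eta_\sigma$. We take $\eta_\sigma(x)=\sigma^{-2}\eta(x/\sigma)$, where $\eta\ge0$ is smooth and radial, has integral one, and has compact support in the open unit disk $B_1$.

Given a finite set $P\subset\Omega$ and a {\em strength} $\mu>0$, define the speck configuration
\begin{equation*}
Q=\bigcup_{p\in P}\overline{B}_r(p),\qquad \pi r^2=\mu\sigma^3 .
\end{equation*}
The specks are much smaller than $\sigma$, and their size is chosen to keep the edge response fixed. Indeed, for each $p\in P$,
\begin{equation}\label{eqn:response}
(\nabla\chi_{Q,\sigma})(p+\sigma y)\to\mu\nabla\eta(y)\quad\text{as }\sigma\to0,
\end{equation}
locally uniformly in $y$, together with all derivatives. The specks are {\em faint} when $\mu$ is small. Noise will mean that $P$ is a Poisson process.

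The limits are taken in the following order. First the phase transition width $\epsilon$ tends to zero, and then $\sigma$. Finally, the specks become fainter and more numerous. Two sets are called {\em $\delta$-close} if their Hausdorff distance is at most $\delta$.

\section{Phase Transition Model of Jung and Shen}\label{sec:model}

Fix $\alpha,\beta,\lambda>0$, and let $g(s)$ be $e^{-s^2}$ or $1/(1+s^2)$. The {\em canyon function} of~\cite{JS14} is $G=\alpha+\beta g(|\nabla\chi_{Q,\sigma}|)$, and the VIS energy is
\begin{equation*}
E_\epsilon[z]=\int_\Omega\left[\frac\epsilon2|\nabla z|^2+\frac{z^2(1-z)^2}{2\epsilon}\right]G\,dx+\lambda\int_Q\frac{z^2}{2\epsilon}\,dx,\qquad z\in\Sov.
\end{equation*}
Write $S[z]=\{z>1/2\}$. An {\em illusory shape} is a set $S[z]$ for a nonzero local minimum $z$. With $f(z)=z(1-z)(1-2z)$, the critical points solve
\begin{equation*}
\cN z:=-\epsilon^2G^{-1}\nabla\cdot(G\nabla z)+f(z)+\lambda G^{-1}\chi_Qz=0 .
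\end{equation*}
Testing with $(z-1)_+$ and $z_-$ gives $0\le z\le1$. Testing with $z$ shows that $S[z]\ne\emptyset$ unless $z=0$. We extend all phase fields by zero outside $\Omega$. We use the standard interior $W^{2,p}$ estimates, and the H\"older estimates up to the boundary, which apply since $\Omega$ is convex~\cite[Chapters 8 and 9]{GT}.

Put $\cA u=-\epsilon^2\nabla\cdot(G\nabla u)+(G+\lambda\chi_Q)u$. For $0\le v\le1$, let $u=\cT v\in\Sov$ be the solution of the linear equation
\begin{equation*}
\cA u=Gv^2(3-2u).
\end{equation*}
Then $0\le\cT v\le1$, and the fixed points of $\cT$ are the critical points. The algorithm of~\cite{JS14} is
\begin{equation}\label{eqn:algo}
z_0=1-\chi_Q,\qquad z_{n+1}=\cT z_n .
\end{equation}
It can be controlled by the classical method of monotone iteration~\cite{Sat}.

\begin{lemma}\label{lem:monotone}
The sequence $\cT^n1$ decreases uniformly to a critical point $z^*$, and $z_n\le\cT^n1$. If a smooth function $\lz$ satisfies $\cN\lz\le0$ and $\lz\le z_0$ in $\Omega$, and $\lz<0$ on $\partial\Omega$, then $\lz\le z_n$ for all $n$.
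\end{lemma}
\begin{proof}
Let $0\le v\le w\le1$. Where $\cT v>\cT w$, one has $v^2(3-2\cT v)\le w^2(3-2\cT w)$. Testing the difference of the two equations with $(\cT v-\cT w)_+$ gives $\cT v\le\cT w$. Hence $\cT^n1$ decreases and dominates $z_n$. It is bounded in $\Sov$ and in a H\"older space, so it converges uniformly to a fixed point.

Next suppose $\lz\le v$. Where $\lz>\cT v$, one has $\cA\lz\le G\lz^2(3-2\lz)\le Gv^2(3-2\cT v)$. Testing with $(\lz-\cT v)_+$ gives $\lz\le\cT v$, and the second claim follows by induction.
\end{proof}

For a smooth curve with outer unit normal $\nu$, define the {\em $G$-curvature} by
\[
\kappa_G=\kappa+\partial_\nu\log G,
\]
where the Euclidean curvature $\kappa$ is positive for the boundary of a disk. Curves with $\kappa_G=0$ are the geodesics of $\int G\,ds$, and will be called {\em rays}.

Curves on which $\kappa_G$ has a sign yield barriers of the usual layer type~\cite{ESS}. The logistic function $q(s)=1/(1+e^{-s})$ satisfies $q''=f(q)$ and $f'(q)=1-6q'$. For a smooth function $d$ and a constant $c$, the field $U=q(d/\epsilon)+c\epsilon$ therefore obeys
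\begin{equation}\label{eqn:barrier}
\cN U=(1-|\nabla d|^2)\,q''+\epsilon\big(c+(k-6c)\,q'\big)+\lambda G^{-1}\chi_QU+O(\epsilon^2).
\end{equation}
Here $q'$ and $q''$ are evaluated at $d/\epsilon$, the error is uniform in $d$, and $k=-\Delta d-\nabla\log G\cdot\nabla d$. If $d$ is the signed distance to a curve, positive on the inner side, then $k=\kappa_G$ on the curve.

\section{A Polygon Model for Speck Configurations}\label{sec:polygon}

For small $\sigma$, one has $G=\alpha+\beta$ outside the disjoint disks $B_\sigma(p)$, $p\in P$. By Eqn.~\eqref{eqn:response}, $G(p+\sigma y)$ converges smoothly on bounded sets to the radial {\em lens}
\[
\Gamma(y)=\alpha+\beta g(\mu|\nabla\eta(y)|).
\]
From now on, $\mu$ is so small that $|\nabla\log\Gamma|\le1/4$.

Consider the ray of $\Gamma$ that arrives horizontally from the left at height $t$. Its slope angle $\psi$ satisfies $d(\sin\psi)/dy_1=\partial_\nu\log\Gamma$, with $\nu$ pointing up. Thus $|\sin\psi|\le1/2$, and the ray is a graph $y_2=h_t(y_1)$ that is straight for $|y_1|\ge1$. Its final angle $\Theta(t)$ is continuous and odd in $t$, and vanishes for $|t|\ge1$. We define the {\em breaking angle} by
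\[
\theta=\max_t|\Theta(t)|.
\]
Since $\nabla\log\Gamma=-\frac{\beta\mu^2}{\alpha+\beta}\nabla|\nabla\eta|^2+O(\mu^4)$, integration along the ray gives
\begin{equation}\label{eqn:theta}
\theta=\frac{\beta\mu^2}{\alpha+\beta}\,\max_t\left|\frac{d}{dt}\int_{\mR}|\nabla\eta(s,t)|^2\,ds\right|+O(\mu^4).
\end{equation}
The maximum on the right is positive. Hence $\theta>0$ for small $\mu$, and $\theta\to0$ as $\mu\to0$.

The {\em exterior angle} of a convex polygon at a vertex is the angle of its cone of outer normals. It equals $\pi$ at the end of a segment, and $2\pi$ for a single point. A {\em $\theta$-polygon} of $P$ is the convex hull of a nonempty subset of $P$ whose exterior angles are all at most $\theta$. Enlarging a convex set shrinks its normal cones, so the convex hull of two $\theta$-polygons is again one. Let $H_\theta(P)$ be the largest $\theta$-polygon, or the empty set if there is none. It is found by repeatedly deleting a hull vertex with exterior angle above $\theta$ (cf.~\cite{Epp}).

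Call $P$ {\em generic} if no three of its points are collinear, and no convex polygon spanned by its points has an exterior angle equal to $\theta$.

\begin{theorem}[Reduction to Polygons]\label{thm:polygon}
Let $P$ be generic and $\delta>0$. For every sufficiently small $\sigma$ there is an $\epsilon_0>0$ such that the following hold for $\epsilon<\epsilon_0$.
\begin{enumerate}[(a)]
\item For each nonzero critical point $z$, the set $\conv S[z]$ is $\delta$-close to a $\theta$-polygon.
\item Each $\theta$-polygon is $\delta$-close to an illusory shape.
\item If $H_\theta(P)=\emptyset$, the iterates~\eqref{eqn:algo} converge uniformly to zero. Otherwise, $S[z_n]$ is $\delta$-close to $H_\theta(P)$ for all large $n$.
\end{enumerate}
\end{theorem}

We first treat the limit in $\epsilon$. An arc {\em touches} a compact set $K$ from outside if it passes through a point of $K$, near which $K$ lies on the closed inner side of the arc.

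\begin{lemma}\label{lem:touch}
Fix $\sigma$. Let $\zeta_j$ be nonzero critical points of $E_{\epsilon_j}$, with $\epsilon_j\to0$ and $\{\zeta_j\ge1/4\}\to K$ in the Hausdorff metric. Then $\conv S[\zeta_j]\to\conv K$, and no smooth arc with $\kappa_G>0$ touches $K$ from outside.
\end{lemma}
\begin{proof}
At an extreme point of $\conv\{\zeta_j\ge1/4\}$ one has $\zeta_j=1/4$. For the first claim, it thus suffices to exclude points $x_j$ with $\zeta_j(x_j)=1/4$ that stay a fixed distance away from $S[\zeta_j]$ along a subsequence. By the H\"older estimates, a further subsequence of $\zeta_j(x_j+\epsilon_jy)$ would converge locally uniformly to a function $Z$ on $\mR^2$ with
\[
0\le Z\le1/2,\qquad Z(0)=1/4,\qquad \Delta Z\ge f(Z)\ge0 .
\]
A bounded subharmonic function on the plane is constant, which contradicts $f(1/4)>0$.

Next, $\zeta_j=O(\epsilon_j^2)$ locally uniformly outside $K$. Indeed, on a closed disk $\overline B_s(x_1)$ disjoint from $K$, one has $f(\zeta_j)\ge\frac38\zeta_j$ for large $j$. The maximum principle then gives $\zeta_j\le|x-x_1|^2/s^2+C\epsilon_j^2$ there, with $C$ depending only on $s$ and $G$.

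Suppose that an arc with $\kappa_G>0$ touches $K$ at $x_0$. Bend it slightly outward, so that $x_0$ is an isolated contact point, and let $d$ be its signed distance. There are a small disk $B$ centered at $x_0$ and constants $c,w>0$ such that $k\ge6c$ on $\overline B$, and $\partial B\cap\{d\le2w\}$ is disjoint from $K$. Consider
\[
U_s=q\big((d-s)/\epsilon_j\big)+c\epsilon_j,\qquad s\le w .
\]
For large $j$, Eqn.~\eqref{eqn:barrier} gives $\cN U_s\ge c\epsilon_j/2$ in $B$. Moreover, $U_s>\zeta_j$ on $\partial B$, since $U_s>1$ where $d\ge2w$, and $\zeta_j=O(\epsilon_j^2)$ on the rest of $\partial B$.

For very negative $s$, one has $U_s>\zeta_j$ throughout $B$. As $s$ increases, a first contact would occur at a point of $B\cap\Omega$. Near that point $-\nabla\cdot(G\nabla(U_s-\zeta_j))>0$, contrary to the strong maximum principle. Thus $\zeta_j<U_w$ in $B$. But $U_w<1/4$ in a fixed neighborhood of $x_0$ for large $j$, which contradicts $x_0\in K$.
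\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polygon}]
{\em Part (a).} Let $K$ be any limit set as in Lemma~\ref{lem:touch}, and put
\[
X=\{p\in P:\ \overline B_\sigma(p)\cap K\ne\emptyset\}.
\]
Then $K\subset\conv X+\overline B_\sigma$, and in particular $X\neq\emptyset$. Otherwise some closed disk contains the right-hand side but not $K$. The smallest concentric disk containing $K$ then touches it at a point near which $G$ is constant, contrary to the lemma. Hence $\conv K$ is $\sigma$-close to $\conv X$.

We claim that $\conv X$ is a $\theta$-polygon if $\sigma$ is small, independently of $K$. Since $P$ is finite, there is a small $\gamma>0$ such that every exterior angle above $\theta$ formed by a subset of $P$ is at least $\theta+2\gamma$. Suppose that $\conv X$ has such an angle at $p$. In suitably rotated coordinates $y=(x-p)/\sigma$, the set $K$ meets $\overline B_1$ and lies in $W+\overline B_1$, where $W$ is the cone
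\[
-\pi+\gamma\le\arg y\le-\theta-\gamma .
\]
For $|t|\le2$ and $M\ge1$, the rays satisfy $h_t(-M)\ge-2$ and $h_t(M)\ge-4-M\tan\theta$. Fix $M=M(\gamma,\theta)$ so large that, on the lines $y_1=\pm M$, the set $W+\overline B_1$ lies at least one unit below all these rays.

Let $\tilde h_t$ be the graph over $[-M,M]$ that has the same initial data as $h_t$ at $-M$, and constant curvature $\varkappa>0$ with respect to the weight $G(p+\sigma y)$ and the upward normal. For small $\varkappa$ and $\sigma$, continuous dependence gives $|\tilde h_t-h_t|\le1/2$ for all $|t|\le2$. The function
\[
t\mapsto\max\{y_2-\tilde h_t(y_1):\ y\in K,\ |y_1|\le M\}
\]
is continuous. Since $h_{\pm2}\equiv\pm2$, it is negative at $t=2$ and positive at $t=-2$. At a zero, the graph of $\tilde h_t$ touches $K$ from outside at a point with $|y_1|<M$. This contradicts Lemma~\ref{lem:touch} and proves the claim.

Take also $\sigma<\delta$. By compactness in the Hausdorff metric, for small $\epsilon$ both $\conv\{z\ge1/4\}$ and $\conv S[z]$ are $\delta$-close to a $\theta$-polygon.

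\smallskip
{\em Part (b).} There are finitely many $\theta$-polygons, so fix one, $H$, with vertices $p_i$ and exterior angles $\phi_i<\theta$. Replace each edge by the two legs of an inward isosceles triangle with base angles $\gamma$. For small $\gamma$, the resulting broken line is simple and close to $\partial H$, and meets $P$ only at the $p_i$. It turns by $\phi_i+2\gamma<\theta$ at $p_i$, and its other corners are reflex.

By the intermediate value theorem, the lens $\Gamma$ has a ray with deflection $\phi_i+2\gamma$. This ray misses the origin, because rays through the origin are straight. Scale it by $\sigma$ and place it at $p_i$, with its two ends parallel to the adjacent legs. For small $\sigma$, it is approximated by a ray of $G$, and consecutive rays cross transversally near the reflex corners. We obtain a Jordan curve made of rays, whose corners are all reflex and lie where $G$ is constant. Its distance from $P$ is at least a fixed multiple of $\sigma$.

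With $\sigma$ fixed, perturb each ray to a curve of small constant negative $G$-curvature. The crossings persist, and the reflex corners can be rounded with negative curvature. From the enclosed domain, remove the disks $\overline B_{2r}(p)$ for all enclosed $p\in P$. Their boundaries have $\kappa_G\le-1/(2r)+1/\sigma<0$, as $r/\sigma\to0$. The result is a smooth domain $A$ that is $\delta/2$-close to $H$, with $\overline A\cap Q=\emptyset$ and $\kappa_G<0$ on $\partial A$.

Independently of $\sigma$, choose a smooth convex neighborhood $A'\Subset\Omega$ of $H$ that is $\delta/2$-close to it, and whose boundary has positive curvature and misses $P$. For small $\sigma$, one has $\overline A\subset A'$ and $\kappa_G>0$ on $\partial A'$.

Let $d$ and $d'$ be smooth functions on $\overline\Omega$ that equal the signed distances near $\partial A$ and $\partial A'$ respectively, and have the same signs as these distances elsewhere. Set
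\[
\lz=q(d/\epsilon)-c\epsilon,\qquad\uz=q(d'/\epsilon)+c\epsilon .
\]
Take $c>0$ small, and then $\epsilon$ small. Away from the two boundaries, the profiles are exponentially close to $0$ or $1$. Therefore $\lz<\uz$, and $\lz<0<\uz$ on $Q\cup\partial\Omega$. Eqn.~\eqref{eqn:barrier} gives $\cN\lz<0<\cN\uz$. Also, $S[z]$ is $\delta$-close to $H$ whenever $\lz\le z\le\uz$.

It remains to find a local minimum between the barriers, following the principle of Brezis and Nirenberg~\cite{BN}. At each $x$, continue the potential in $E_\epsilon$ by its tangent lines outside $[\lz(x),\uz(x)]$, and let $z$ minimize the modified energy. Testing its equation with $(z-\uz)_+$ and $(\lz-z)_+$ gives $\lz\le z\le\uz$. So $z$ is a critical point of $E_\epsilon$, and minimizes it between the barriers. In fact $\lz<z<\uz$ almost everywhere, since the barriers are strict and two $W^{2,2}_{\rm loc}$ functions have the same derivatives almost everywhere on the set where they agree.

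For $v\in\Sov$, let $\tilde v$ be its truncation to $[\lz,\uz]$, and put $w=v-\tilde v$. By the barrier inequalities, the first variation of $E_\epsilon$ at $\tilde v$ in the direction $w$ is nonnegative. As $f'$ is bounded below,
\[
E_\epsilon[v]\ge E_\epsilon[\tilde v]+\int_\Omega\Big(\frac{\alpha\epsilon}2|\nabla w|^2-C_\epsilon w^2\Big)dx .
\]
When $v\to z$, the measure of $\{w\ne0\}$ tends to zero, and the integral becomes nonnegative by the Faber--Krahn inequality. Since $E_\epsilon[\tilde v]\ge E_\epsilon[z]$, the field $z$ is a local minimum.

\smallskip
{\em Part (c).} If $H_\theta(P)=\emptyset$, then $z^*=0$ by (a), and Lemma~\ref{lem:monotone} applies. Otherwise, build $\lz$ for $H=H_\theta(P)$. Since $\lz\le z_0$, the same lemma gives $S[\lz]\subset S[z_n]\subset\{z^*\ge1/4\}$ for large $n$. The first set is $\delta$-close to $H$, and by the proof of (a) the last lies in the $\delta$-neighborhood of $H$.
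\end{proof}

\section{Poisson Chains and A Critical Curvature}\label{sec:chains}

We now study how fast a polygon with small exterior angles can turn in a random cloud. After rescaling, this is a question about graphs.

Let $\Pi$ be a Poisson process of unit intensity on $\mR^2$. A {\em path} is a continuous, piecewise linear function on a compact interval, whose slope drops only at points of $\Pi$ on its graph, and by at most $1$ each time. The slope may rise anywhere and by any amount. A {\em chain} is a concave path. Translations and the shears $(x,y)\mapsto(x,y+sx)$ preserve these notions and the law of $\Pi$.

The following observation allows chains to be joined without matching them exactly.

\begin{lemma}\label{lem:envelope}
The least concave majorant $u$ of a path $v$ is a chain with the same end values. Its initial slope is at least that of $v$, and its final slope is at most that of $v$.
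\end{lemma}
\begin{proof}
One has $u\ge v$, with equality at both ends and at each vertex $x$ of $u$. This gives the inequalities at the ends, and $v'(x-)\ge u'(x-)>u'(x+)\ge v'(x+)$ at a vertex.
\end{proof}

Define the maximal turning over a length $L$ by
\[
\tau(L)=\sup\{-u'(L-):\ u\text{ is a chain on }[0,L],\ u(0)=0,\ u'(0+)\ge0\}\ \ge0 .
\]

\begin{proposition}\label{prop:constant}
The limit $c_*=\lim_{L\to\infty}\mE\tau(L)/L$ exists, and
\begin{equation*}
0.43<\frac{4}{3\sqrt{3\pi}}\le c_*\le\min_{a>0}\sqrt{\frac{e^a-1}{a^3}}<0.84 .
\end{equation*}
Moreover, $\mE\, e^{\Lambda\tau(L)/L}\to e^{\Lambda c_*}$ for every $\Lambda>0$.
\end{proposition}
\begin{proof}
The $k\ge1$ vertices of a competing chain are determined by the horizontal steps $l_1,\dots,l_k$, the initial slope $s\ge0$, and the drops $\phi_1,\dots,\phi_{k-1}\in(0,1]$. In these variables, Lebesgue measure is $\prod l_i\,dl\,ds\,d\phi$, and the integral of $\prod l_i$ over $\sum l_i\le L$ is $L^{2k}/(2k)!$. By the Mecke formula~\cite{LP}, the expected number of $k$-tuples of $\Pi$ in a set is its Lebesgue measure. Since $-u'(L-)\le1-s+\sum\phi_i$, we obtain for $a>0$
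\begin{equation}\label{eqn:moment}
\mE e^{a\tau(L)}\le1+\sum_{k\ge1}\frac{e^a}{a}\Big(\frac{e^a-1}a\Big)^{k-1}\frac{L^{2k}}{(2k)!}
\le\frac{e^a}{e^a-1}\cosh\Big(L\sqrt{\tfrac{e^a-1}{a}}\Big).
\end{equation}

A negative final slope requires $s\le k$. The expected number of vertex sequences of length $k$ with $0\le s\le k$ is $kL^{2k}/(2k)!$. Hence there are finitely many in all, and their maximal length $V(L)$ has all exponential moments. Thus an optimal chain can be chosen measurably, with slopes in $[-V(L),V(L)]$. We choose $u=0$ when $\tau(L)=0$.

Follow an optimal chain on $[0,L]$. Its final position and slope depend only on the points with $x<L$. After a translation and a shear, continue with an optimal chain on $[L,L+L']$. The slope does not drop at $L$, so the result is a path. By Lemma~\ref{lem:envelope},
\begin{equation}\label{eqn:super}
\tau(L+L')\ge\tau(L)+\tau'(L'),
\end{equation}
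where $\tau'(L')$ is a copy of $\tau(L')$ independent of $\tau(L)$. So $\mE\tau$ is nondecreasing and superadditive, and $c_*$ exists. Its upper bound follows from~\eqref{eqn:moment} and Jensen's inequality, with $a=2.8$ for the numerical value.

Iterating~\eqref{eqn:super} over long blocks of fixed length, the law of large numbers gives $\mE(c_*-\tau(L)/L)_+\to0$. As the means converge, $\tau(L)/L\to c_*$ in probability. By~\eqref{eqn:moment}, $\mE e^{\Lambda\tau(L)/L}\le(\mE e^{\tau(L)})^{\Lambda/L}$ is bounded for $L\ge\Lambda$. This holds for every $\Lambda$, so the exponential moments converge by uniform integrability.

For the lower bound, start at the leftmost point of $\Pi$ seen from the origin at a slope in $[0,1]$. From a vertex with incoming slope $s$, move to the leftmost point in the forward wedge of slopes $[s-1,s-\frac13]$. The steps are independent and identically distributed. The mean drop is $2/3$, and the mean length is $\int_0^\infty e^{-x^2/3}dx=\sqrt{3\pi}/2$. By the law of large numbers, $c_*$ is at least their ratio.
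\end{proof}

The next two propositions show that $c_*$ is the critical curvature. First, chains can follow a parabola with this curvature.

\begin{proposition}\label{prop:lower}
For each $\xi>0$ there is a $c>0$ such that, for large $L$, with probability at least $1-e^{-cL}$ some chain $u$ on $[-L,L]$ satisfies $|u(x)+c_*x^2/2|\le\xi L^2$ throughout.
\end{proposition}
\begin{proof}
After a translation and a shear, we may work on $[0,2L]$. Fix $\ell$ with $|\mE\tau(\ell)/\ell-c_*|\le\xi/8$. As above, join optimal chains on consecutive blocks of length $\ell$ into a path $v$ from the origin. On block $j$,
\[
\Big|v'+\sum_{i<j}\tau_i\Big|\le V_j,
\]
where the pairs $(\tau_j,V_j)$ are independent copies of $(\tau(\ell),V(\ell))$. They have exponential moments. Chernoff's inequality and a union bound over $j$ give $|v'(x)+c_*x|\le\xi L/2$ on $[0,2L]$, except with probability $e^{-cL}$. Then $|v+c_*x^2/2|\le\xi L^2$. The least concave majorant of $v$ obeys the same bound, because $\xi L^2-c_*x^2/2$ is concave.
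\end{proof}

Second, no chain turns faster, even if its starting position and slope are chosen with full knowledge of $\Pi$.

\begin{proposition}\label{prop:upper}
For $F>c_*$ and $C_0>0$ there is a $c>0$ such that, for large $L$, the following holds with probability at least $1-e^{-cL}$. Every chain on $[0,L]$ with $|u(0)|\le C_0L^2$ and $|u'(0+)|\le C_0L$ satisfies
\[
u'(0+)-u'(L-)\le FL .
\]
\end{proposition}
\begin{proof}
Fix $\xi>0$ with $F':=2\xi+(1+\xi)c_*<F$. For a block length $\ell$ to be chosen, divide the plane of pairs (height, slope) into half-open cells of size $\xi^2\ell^2\times\xi\ell$. For a cell $I$, let $Y_j(I)$ be the supremum of the total slope drop over all chains on $[j\ell,(j+1)\ell]$ that start in $I$. Its law does not depend on $j$ or $I$, and we write $Y$ for a variable with this law.

All chains that start in one cell can be reached from a single point. To see this, take $j=0$ and $I=[0,\xi^2\ell^2)\times[0,\xi\ell)$. Prefix a chain $u$ with the segment from $(-\xi\ell,\xi^2\ell^2)$ to $(0,u(0))$. The slope of this segment lies in $[-\xi\ell,0]$, so the result is a path. Lemma~\ref{lem:envelope} and a shear then give
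\[
Y_0(I)\le2\xi\ell+\tau',
\]
where $\tau'$ has the law of $\tau((1+\xi)\ell)$. By Proposition~\ref{prop:constant},
\begin{equation}\label{eqn:Y}
\limsup_{\ell\to\infty}\mE e^{\Lambda Y/\ell}\le e^{\Lambda F'}\quad\text{for every }\Lambda>0 .
\end{equation}

Call $I'$ a {\em successor} of $I$ in block $j$ if some chain on that block starts in $I$ and ends in $I'$. The final slopes lie in an interval of length $\xi\ell+Y_j(I)$, and the final heights in one of length $(\xi^2+\xi)\ell^2+\ell\,Y_j(I)$. The number of successors is therefore at most
\[
C_\xi\big(1+Y_j(I)/\ell\big)^2\le C_\xi\, e^{2Y_j(I)/\ell},
\]
with $C_\xi$ independent of $\ell$. Using~\eqref{eqn:Y}, choose first $\Lambda$ and then $\ell$ so large that
\[
C_\xi\,\mE e^{(\Lambda+2)Y/\ell}\le e^{\Lambda F-1}.
\]

Let $M=\lceil L/\ell\rceil$, and define
\[
Z=\sum_{I_0,\dots,I_M}\exp\Big(\frac\Lambda\ell\sum_{j=0}^{M-1}Y_j(I_j)\Big).
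\]
Here $I_0$ ranges over the $O(L^3)$ cells that meet the allowed initial data, and $I_{j+1}$ ranges over the successors of $I_j$ in block $j$. Different blocks use disjoint strips of $\Pi$. Taking expectations one block at a time, from right to left, gives $\mE Z\le O(L^3)\,e^{(\Lambda F-1)M}$.

Suppose that a chain violates the conclusion, and extend it linearly to $[0,M\ell]$. Almost surely $\Pi$ misses the lines $x=j\ell$, so the chain determines a sequence of successors. This forces $Z\ge e^{\Lambda F(M-1)}$, which by Markov's inequality has probability $O(L^3e^{-M})$.
\end{proof}

\section{False Alarms and Their Shapes}\label{sec:alarm}

Let $D\subset\Omega$ be compact and convex with nonempty interior, and let $\rho:D\to(0,\infty)$ be continuous. Denote by $\cR(\rho)$ the family of compact convex sets $K\subset D$ with nonempty interior whose boundary is of class $C^{1,1}$ and satisfies
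\begin{equation}\label{eqn:law}
\kappa(x)\le c_*\sqrt{\rho(x)}\quad\text{for almost every }x\in\partial K .
\end{equation}
We call these sets {\em round}. An event holds {\em overwhelmingly} if its probability is at least $1-e^{-c/\theta}$, for some $c>0$ and all small $\theta$. A finite intersection of such events also holds overwhelmingly.

\begin{theorem}[Curvature Law]\label{thm:round}
Let $P_\theta$ be a Poisson process on $D$ with intensity $\theta^{-3}\rho$. For each $\delta\in(0,1)$, the following hold overwhelmingly.
\begin{enumerate}[(i)]
\item Every $\theta$-polygon of $P_\theta$ is $\delta$-close to a member of $\cR(\rho)$.
\item Every member of $\cR((1-\delta)\rho)$ is $\delta$-close to a $\theta$-polygon of $P_\theta$.
\end{enumerate}
\end{theorem}

We use two facts from convex geometry~\cite{Sch}. The nonempty compact convex subsets of $D$ form a compact space in the Hausdorff metric. Also, the {\em length measure} $\cS_K$ depends weakly continuously on $K$. It assigns to a set $J$ of directions the length of the part of $\partial K$ with outer normal in $J$. It consists of two atoms for a segment, and vanishes for a point.

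\begin{proof}
{\em Part (i).} The sets at distance at least $\delta$ from $\cR(\rho)$ form a compact family. It thus suffices to show that each $K\notin\cR(\rho)$ has a neighborhood that overwhelmingly contains no $\theta$-polygon.

For almost every direction $\psi$, the set $K$ has a unique support point $x(\psi)$, and the density
\[
R_K(\psi)=\lim_{w\to0}\frac{\cS_K([\psi-w,\psi+w])}{2w}
\]
exists. Suppose that $c_*R_K(\psi)\sqrt{\rho(x(\psi))}\ge1$ almost everywhere. Then $K$ has nonempty interior. The outer normals along any closed arc $\Sigma\subset\partial K$ fill an angle of at most $|\Sigma|\max_\Sigma c_*\sqrt\rho$. So the normal is Lipschitz and~\eqref{eqn:law} holds, contrary to $K\notin\cR(\rho)$.

Hence the inequality fails for some such $\psi_0$. Take $x(\psi_0)$ as the origin and $\psi_0$ as the upward direction. Choose $R>R_K(\psi_0)$ and $\bar\rho>\rho(0)$ with $c_*R\sqrt{\bar\rho}<1$. Then fix $w>0$ so small that, with $J=[\psi_0-w,\psi_0+w]$,
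\begin{equation}\label{eqn:choice}
\cS_K(J)<2wR,\qquad \rho\le\bar\rho\ \text{ on }D\cap B_{3wR},\qquad c_*R\sqrt{\bar\rho}<\cos^3w .
\end{equation}
Fix also $l$ with $\cS_K(J)<l<2wR$.

Let $\theta<w$, and let $K'$ be a $\theta$-polygon in a sufficiently small fixed neighborhood of $K$. Its edges with normals in $J$ form an arc of length less than $l$, by weak continuity. This arc contains a highest point of $K'$, which is near the origin, so the arc lies in $B_{3wR}$. It is the graph of a concave function with slopes bounded by $\tan w$. The slope drops by at most $\theta_1=\theta/\cos^2w$ at each vertex, and by at least $2(w-\theta)$ in total. Since $l<2wR$, the domain of the function lies in one of finitely many fixed intervals of length $2wR$. Extend it linearly to that interval.

By adding independent points, we may include $P_\theta\cap B_{3wR}$ in a Poisson process of intensity $\theta^{-3}\bar\rho$ on the plane. The map
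\[
(x_1,x_2)\mapsto\Big(\frac{x_1}{a},\,\frac{x_2}{a\theta_1}\Big),\qquad a=\frac{\theta\cos w}{\sqrt{\bar\rho}},
\]
sends this process to one of unit intensity. It sends the extended arc to a chain on an interval of length $L=2wR/a$, with heights $O(L^2)$ and slopes $O(L)$. The total drop of this chain, divided by $L$, is at least
\[
\Big(1-\frac\theta w\Big)\frac{\cos^3w}{R\sqrt{\bar\rho}} .
\]
By~\eqref{eqn:choice}, this exceeds a fixed $F>c_*$ for small $\theta$. Since $L$ is a constant multiple of $1/\theta$, Proposition~\ref{prop:upper} overwhelmingly excludes such a chain.

\smallskip
{\em Part (ii).} The family $\cR((1-\delta)\rho)$ is totally bounded, so it suffices to approximate one member $K$ to any prescribed accuracy. After a slight contraction towards an interior point of $D$, we may assume that $K$ lies in the interior of $D$ and that $\kappa\le c_*\sqrt{(1-\delta/2)\rho}$ on $\partial K$.

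For $x\in\partial K$, put $\rho_x=(1-\delta/4)\rho(x)$. In coordinates $(y_1,y_2)$ along the tangent and the outer normal at $x$, consider the parabolic arc
\[
\Sigma_x:\quad y_2=-\tfrac12c_*\sqrt{\rho_x}\,y_1^2,\qquad|y_1|\le w .
\]
It bends strictly more than $\partial K$ does near $x$. By uniform continuity, for all sufficiently small $w$ and all $x$, both ends of $\Sigma_x$ lie in the interior of $K$, and $\rho\ge\rho_x$ in a neighborhood of $\Sigma_x$. Fix such a $w$. The ends of all the arcs form a compact subset of the interior of $K$. Choose $x_1,\dots,x_m\in\partial K$ whose convex hull contains this compact set in its interior and is as close to $K$ as we wish.

Near $\Sigma_{x_i}$, thin $P_\theta$ to the constant intensity $\theta^{-3}\rho_{x_i}$, and extend it independently to a homogeneous process on the plane. With $a=\theta/\sqrt{\rho_{x_i}}$, the map $(y_1,y_2)\mapsto(y_1/a,\,y_2/(a\theta))$ produces unit intensity. It sends $\Sigma_{x_i}$ to the parabola of Proposition~\ref{prop:lower}, with $L=w/a$. Thus, overwhelmingly, each $\Sigma_{x_i}$ is approximated to any fixed accuracy by a convex polygonal arc whose interior vertices belong to $P_\theta$. At each of them the slope drops by at most $\theta$, so the arc turns by at most $\theta$.

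Let $K'$ be the convex hull of these $m$ arcs. If the approximation is fine enough, all their ends lie in the interior of $K'$. Every vertex of $K'$ is then an interior vertex of an arc, and its exterior angle in $K'$ is at most the turn of that arc. Hence $K'$ is a $\theta$-polygon. Its distance from $K$ is as small as we wish, by the choice of $w$, the points $x_i$, and the accuracy.
\end{proof}

We now return to the VIS algorithm, with specks of breaking angle $\theta$ centered at a Poisson process $P_\theta$. Almost surely $P_\theta$ is generic. By Theorem~\ref{thm:polygon}, the algorithm reaches the same decision for all small $\sigma$ and then all small $\epsilon$. Either its iterates tend to zero, or it reports a shape. We call the second outcome a {\em false alarm}. It occurs exactly when $H_\theta(P_\theta)\ne\emptyset$, and $H_\theta(P_\theta)$ is then the limit of the reported shapes.

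To vary the amount of noise, let the intensity be $t\,\theta^{-3}\rho$ for a parameter $t>0$. Let $\mathcal{H}_t$ be the closure of the union of all members of $\cR(t\rho)$, and put
\[
t_c=\inf\{t>0:\ \cR(t\rho)\ne\emptyset\}.
\]
Then $t_c<\infty$, since a fixed disk in $D$ is round for large $t$. Also $t_c>0$, since a closed convex curve in $D$ has total curvature $2\pi$ and length at most $|\partial D|$.

\begin{theorem}[False Alarm Threshold]\label{thm:alarm}
As $\theta\to0$, the following hold.
\begin{enumerate}[(i)]
\item If $0<t<t_c$, the probability of a false alarm lies between $e^{-C/\theta}$ and $e^{-c/\theta}$, for some constants $c,C>0$.
\item If $t>t_c$, a false alarm occurs overwhelmingly.
\item If $t>t_c$ and $s\mapsto\mathcal{H}_s$ is left continuous at $t$ in the Hausdorff metric, then for each $\delta>0$ the reported shape $H_\theta(P_\theta)$ is overwhelmingly $\delta$-close to $\mathcal{H}_t$. The continuity assumption excludes at most countably many $t$.
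\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in (i) is Theorem~\ref{thm:round}(i) for an empty family of round sets. For $t>t_c$ and small $\delta$, Theorem~\ref{thm:round} gives overwhelmingly
\[
H_\theta(P_\theta)\subset\mathcal{H}_t+\overline B_\delta
\qquad\text{and}\qquad
\emptyset\ne\mathcal{H}_{(1-\delta)t}\subset H_\theta(P_\theta)+\overline B_\delta .
\]
This proves (ii) and the convergence in (iii). For $x$ in a countable dense subset of $D$, the functions $s\mapsto\operatorname{dist}(x,\mathcal{H}_s)$ are monotone. Off a countable set they are all continuous, and then so is $\mathcal{H}_s$.

For the lower bound in (i), fix a disk of radius $R$ in $D$, and inscribe a regular polygon with $m=\lceil4\pi/\theta\rceil$ sides. It cuts off $m$ disjoint caps, each with area of order $\theta^3$. With probability at least $e^{-C/\theta}$, every cap contains a point of $P_\theta$. The hull of these points lies in the disk, and contains the concentric disk of radius $R\cos(2\pi/m)$. Each outer normal at a vertex is therefore within $2\pi/m$ of the radial direction, and the hull is a $\theta$-polygon.
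\end{proof}

Theorems~\ref{thm:polygon} and~\ref{thm:round} also describe the local minima that the algorithm does not select. Below the threshold, overwhelmingly, the zero field is the only critical point. Above it, every member of $\cR((1-\delta)t\rho)$ is close to an illusory shape of the {\em same} noisy image. The algorithm selects the largest of these illusions.

\section{Explicit Thresholds and Examples}\label{sec:examples}

For uniform noise the answer is explicit. Let $R_D$ be the inradius of $D$. For $R\le R_D$, let $D_R$ be the union of all closed disks of radius $R$ in $D$, that is, the morphological opening of $D$.

\begin{corollary}\label{cor:uniform}
If $\rho\equiv1$, then $t_c=(c_*R_D)^{-2}$. For every $t>t_c$, the conclusion of Theorem~\ref{thm:alarm}(iii) holds with $\mathcal{H}_t=D_R$ and $R=1/(c_*\sqrt t)$.
\end{corollary}
\begin{proof}
By Blaschke's rolling theorem~\cite{Sch}, the convex bodies with curvature at most $1/R$ are the sets $K_0+\overline B_R$, with $K_0$ nonempty, compact and convex. One of them fits in $D$ exactly when $R\le R_D$, and the largest is $D_R$. If $R<R_D$, each disk of radius $R$ in $D$ is a limit of larger disks in $D$, obtained by convex combination with a largest inscribed disk. This gives the left continuity in $t$.
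\end{proof}

Since the expected number of specks is $t|D|\theta^{-3}$, this proves Eqn.~\eqref{eqn:Nc}. By Eqn.~\eqref{eqn:theta}, the critical number grows like $\mu^{-6}$. For a square, it is $4/(c_*^2\theta^3)$. The shape first appears as the inscribed disk, and then grows through squares with rounded corners.

Next let $D$ be a disk centered at the origin, and let $\rho=\rho(|x|)$. The circle of radius $s$ bounds a round set when $t\,c_*^2s^2\rho(s)\ge1$. Conversely, this inequality must hold at the farthest point of any round set, since otherwise its boundary would leave the circle through that point. Hence $\mathcal{H}_t$ is the largest concentric disk in $D$ whose radius satisfies the inequality. For a Gaussian profile $\rho(s)=e^{-s^2/(2s_0^2)}$ on a disk of radius larger than $\sqrt2\,s_0$, the first false shape is the disk of radius $\sqrt2\,s_0$, although the density has no edge there.

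Finally, the results apply to the optimal polygon of~\cite{Epp}.

\begin{corollary}[The Roundest Random Polygon]
Among convex polygons spanned by $N$ independent uniform points in $D$, let $K_N$ minimize the largest exterior angle, and let $\theta_N$ be that angle. Almost surely,
\[
N\theta_N^3\to\frac{|D|}{c_*^2R_D^2}.
\]
If $D$ has a unique largest inscribed disk, then $K_N$ converges to it almost surely.
\end{corollary}
\begin{proof}
Fix $t,\delta>0$, and put $\theta=(t|D|/N)^{1/3}$. Except with probability $e^{-cN}$, the sample can be placed between two Poisson samples with intensities $(1\pm\delta)t\theta^{-3}$. The error probabilities $e^{-c/\theta}$ are summable in $N$. By Corollary~\ref{cor:uniform} and the Borel--Cantelli lemma, eventually $\theta_N>\theta$ if $(1+\delta)t<t_c$, and $\theta_N\le\theta$ if $(1-\delta)t>t_c$. This gives the limit.

In the second case, $K_N$ is a $\theta$-polygon of the larger Poisson sample. By Theorem~\ref{thm:round}(i), it is eventually $\delta$-close to a set $K_0+\overline B_R\subset D$, with $R^{-2}=c_*^2(1+\delta)t$. As $t\downarrow t_c$ and $\delta\to0$, one has $R\uparrow R_D$, and all such sets converge to the unique largest disk.
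\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the response of the VIS model to faint Poisson noise. Each speck can turn a contour by a bounded angle, and a dense cloud converts this into the curvature bound~\eqref{eqn:law}. The bound yields a sharp threshold for false alarms, exponential estimates on both sides of it, and the shape that is reported. Although the model interpolates between inducers by straight lines, the outlines that it finds in noise are curved.

The analysis has several limitations. The limits in $\epsilon$ and $\sigma$ are taken before the cloud becomes dense, so overlapping lenses and the regime where $\epsilon$ is comparable to $\sigma$ are not covered. The latter is the natural regime on a pixel grid. The critical case $t=t_c$ is also left open. Finally, we have bounded $c_*$ but have not computed it. Friedel's heuristic value $1/\sqrt2$ lies within the bounds of Proposition~\ref{prop:constant}.

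\begin{thebibliography}{99}

\bibitem{AB} G. Ambrus and I. B\'ar\'any. Longest convex chains. {\em Random Structures Algorithms}, 35:137--162, 2009.

\bibitem{BN} H. Brezis and L. Nirenberg. $H^1$ versus $C^1$ local minimizers. {\em C. R. Acad. Sci. Paris S\'er. I}, 317:465--472, 1993.

\bibitem{CS} J. Calder and C. K. Smart. The limit shape of convex hull peeling. {\em Duke Math. J.}, 169:2079--2124, 2020.

\bibitem{CDO} L. Courte, P. Dondl, and M. Ortiz. A proof of Taylor scaling for curvature-driven dislocation motion through random arrays of obstacles. {\em Arch. Ration. Mech. Anal.}, 244:317--341, 2022.

\bibitem{DMM} A. Desolneux, L. Moisan, and J.-M. Morel. {\em From Gestalt Theory to Image Analysis: A Probabilistic Approach}. Springer, 2008.

\bibitem{Epp} D. Eppstein. Decremental greedy polygons and polyhedra without sharp angles. arXiv:2507.04538, 2025.

\bibitem{ESS} L. C. Evans, H. M. Soner, and P. E. Souganidis. Phase transitions and generalized motion by mean curvature. {\em Comm. Pure Appl. Math.}, 45:1097--1123, 1992.

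\bibitem{FM} A. J. E. Foreman and M. J. Makin. Dislocation movement through random arrays of obstacles. {\em Phil. Mag.}, 14:911--924, 1966.

\bibitem{Friedel} J. Friedel. {\em Dislocations}. Pergamon Press, 1964.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. {\em Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{Ham} J. M. Hammersley. A few seedlings of research. In {\em Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~1, pages 345--394, 1972.

\bibitem{JS08} Y. M. Jung and J. Shen. First-order modeling and stability analysis of illusory contours. {\em J. Visual Comm. Image Repres.}, 19:42--55, 2008.

\bibitem{JS14} Y. M. Jung and J. Shen. Illusory shapes via phase transition. arXiv:1406.1265, 2014.

\bibitem{LP} G. Last and M. Penrose. {\em Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{RB} K. C. Russell and L. M. Brown. A dispersion strengthening model based on differing elastic moduli applied to the iron-copper system. {\em Acta Metall.}, 20:969--974, 1972.

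\bibitem{Sat} D. H. Sattinger. Monotone methods in nonlinear elliptic and parabolic boundary value problems. {\em Indiana Univ. Math. J.}, 21:979--1000, 1972.

\bibitem{Sch} R. Schneider. {\em Convex Bodies: The Brunn--Minkowski Theory}, 2nd edition. Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
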